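# An integral test for pathwise observability of infinite dimensional conservative stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a skew-adjoint operator with an admissible, possibly unbounded, observation operator and Gramian $G(t)$. We add a Stratonovich noise with a bounded, skew-adjoint, adapted coefficient, and consider the map sending the initial state to the output along one Brownian path. First, this map is almost surely bounded, with closed range and finite dimensional kernel, for every such coefficient if and only if $t\log(1+n(t))$ is integrable near $0$ for some compact interval $J\subset(0,\infty)$. Here $n(t)$ is the dimension of the spectral subspace of $G(t)/t$ outside $J$. Second, suppose that this test holds, that the coefficient is constant, and that no eigenvector of $A$ is unobserved. Then the system is exactly observable along almost every path, in any time and for noise of any size. Third, we treat Schrödinger equations on closed manifolds with a real potential $V(x)\dot W(t)$ and a continuous observation weight. For bounded $V$, pathwise exact observability holds under the geometric control condition, and for every nonzero weight on negatively curved surfaces. On the standard flat torus without geometric control it fails almost surely, for an open dense set of $V\in C^2$ and at every nonzero amplitude.

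## 1. Introduction

Stochastic systems with unbounded control and observation operators were placed in the framework of well-posed linear systems by Lü [14]. Lahbiri and Hadd [11] described their outputs through Yosida extensions. They showed that deterministic admissibility survives Lipschitz multiplicative noise, and that exact observability survives when the Lipschitz constant is small. For particular equations, Carleman estimates remove the smallness under geometric hypotheses, see [13], [17], and [15] for the related inverse problems. These inequalities are in mean square, so they use the output on all sample paths. The samplewise method of [16] freezes the sample point in a bounded drift coefficient and handles the white noise by a control in the diffusion.

An experiment produces one path. To recover an arbitrary initial state stably from that path and its output, one needs an inequality whose constant may depend on the path but not on the state. This paper determines which conservative systems satisfy such an inequality, up to a finite dimensional kernel, under every bounded conservative noise.

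Throughout, $H$ and $\mathscr Y$ are separable complex Hilbert spaces with $\dim H=\infty$. The process $W$ is a real Brownian motion with augmented natural filtration $\mathbb F=(\mathcal F_t)$. The operator $A$ is skew-adjoint and generates the unitary group $T(t)$, and $C\in\mathcal L(D(A),\mathscr Y)$ is admissible for $A$. We study
$$
dX=\big(A+\tfrac12\mathscr M(t)^2\big)X\,dt+\mathscr M(t)X\,dW,\qquad X(0)=x,\qquad Y=CX,\tag{1.1}
$$
where $\mathscr M(t)$ is bounded, skew-adjoint and adapted. For constant $\mathscr M$ this is the Stratonovich equation $dX=AX\,dt+\mathscr MX\circ dW$. The question is whether
$$
\kappa(\omega)\|x\|^2\le\int_0^\tau\|Y(t,\omega;x)\|^2dt\le K(\omega)\|x\|^2\qquad\text{for all }x\in H,\tag{1.2}
$$
with $0<\kappa\le K<\infty$ almost surely.

Without noise, exact observability of unitary groups is characterized by resolvent and wave packet conditions [6], [18], [20], [22]. The Schrödinger equation is observable under geometric control [12]. It is also observable from every nonempty open set on tori [10], [2] (see [5] for rough sets and potentials) and on negatively curved surfaces [7]. Time dependent potentials are more delicate: smooth complex ones can create invisible solutions even under geometric control [8]. We know of no earlier criterion for (1.2).

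In Section 2 we introduce the numbers $n^-(t,\alpha)$ and $n^+(t,\beta)$, which count the spectrum of the deterministic Gramian $G(t)$ below $\alpha t$ and above $\beta t$. We let $\alpha_*$ and $\beta_*$ be the critical levels for the convergence of
$$
\int_{0}t\,\log\big(1+n^\pm(t)\big)\,dt.\tag{1.3}
$$

In Section 3 we prove that, if $\beta_*<\infty$, the Gramian of (1.1) along almost every path is bounded, with essential spectrum in $[\alpha_*\tau,\beta_*\tau]$. This holds for noise of any size (Theorem 3.2). The proof uses trace functionals, as in matrix concentration inequalities [1], [21], [19]. The dimension factor in those inequalities is removed here by an induction over time scales.

In Section 4 we construct an arbitrarily small adapted coefficient for which both endpoints are attained (Theorem 4.4). The test (1.3) is therefore necessary and sufficient (Corollary 4.5).

In Section 5 the coefficient is constant, as in [11]. When $0<\alpha_*\le\beta_*<\infty$, we characterize the absence of a kernel and obtain (1.2) for every $\tau$ (Theorem 5.2). For bounded $C$ we also derive a resolvent condition and a stabilization result.

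In Section 6 we show that white noise separates two geometries that behave alike in the deterministic theory. Pathwise observability from an arbitrary open set holds on negatively curved surfaces. On the torus it is destroyed by a generic real potential unless geometric control holds.

The general necessity statement concerns adapted coefficients. We do not claim that (1.3) is necessary within the class of constant coefficients. For that class our negative results are Example 5.7 and Theorem 6.2.

## 2. Pathwise admissibility and observability

### 2.1. Admissible operators and stochastic outputs

We refer to [22] for the deterministic notions. Admissibility means that $x\mapsto CT(\cdot)x$ extends to a continuous map $\Psi:H\to L^2_{loc}([0,\infty);\mathscr Y)$. The Gramian $G(t)$ is the bounded operator satisfying
$$
\int_s^{s+t}\|(\Psi x)(r)\|^2dr=\langle G(t)T(s)x,T(s)x\rangle,\qquad s,t\ge0.\tag{2.1}
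$$
We put $\gamma=\|G(1)\|$.

Let $Z$ be the mild solution of $dZ=(AZ+f)dt+g\,dW$, with $f,g\in L^2_{\mathbb F}(0,\tau;H)$, and let $J_\lambda=\lambda(\lambda-A)^{-1}$. By [11, Proposition 2.1 and the proof of Proposition 2.13], $CJ_\lambda Z$ converges in $L^2_{\mathbb F}(0,\tau;\mathscr Y)$ as $\lambda\to+\infty$. The limit, written $C_\Lambda Z$, satisfies
$$
\mathbb E\int_0^\tau\|C_\Lambda Z\|^2dt\le K_\tau\,\mathbb E\Big(\|Z(0)\|^2+\int_0^\tau(\|f\|^2+\|g\|^2)dt\Big).\tag{2.2}
$$
We use the Yosida extension only in this sense.

A *noise coefficient* is a strongly progressively measurable process $\mathscr M$ of skew-adjoint operators with $|\mathscr M|:=\sup_{t,\omega}\|\mathscr M(t,\omega)\|<\infty$. It is *constant* if it depends on neither $t$ nor $\omega$. We write $X(\cdot;x)$ for the mild solution of (1.1), and $Y(\cdot;x)=C_\Lambda X(\cdot;x)$.

**Lemma 2.1.** *Let $X,X'$ be the solutions with initial states $x,x'$, and let $Y,Y'$ be their outputs. Then $\langle X(t),X'(t)\rangle=\langle x,x'\rangle$. Moreover, for $h>0$ and*
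$$
Q=\frac1h\int_0^hG(s)\,ds,\qquad\Gamma=\frac{G(h)}h,
$$
*we have*
$$
d\langle QX,X'\rangle+\langle Y,Y'\rangle dt=\big\langle\big(\Gamma+\tfrac12[[Q,\mathscr M],\mathscr M]\big)X,X'\big\rangle dt+\langle[Q,\mathscr M]X,X'\rangle dW.\tag{2.3}
$$

*Proof.* For $y,y'\in D(A^2)$, integrating the derivative of $\langle CT(s)y,CT(s)y'\rangle$ gives
$$
\langle G(s)Ay,y'\rangle+\langle G(s)y,Ay'\rangle+\langle Cy,Cy'\rangle=\langle CT(s)y,CT(s)y'\rangle.
$$
Averaging over $s\in[0,h]$ and using density, we get, for $y,y'\in D(A)$,
$$
\langle QAy,y'\rangle+\langle Qy,Ay'\rangle+\langle Cy,Cy'\rangle=\langle\Gamma y,y'\rangle.
$$
The processes $J_\lambda X$ and $J_\lambda X'$ are $D(A)$-valued Itô processes. Apply Itô's formula to $\langle QJ_\lambda X,J_\lambda X'\rangle$ and let $\lambda\to\infty$. Since
$$
\tfrac12Q\mathscr M^2+\tfrac12\mathscr M^2Q-\mathscr MQ\mathscr M=\tfrac12[[Q,\mathscr M],\mathscr M],
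$$
we obtain (2.3). The same computation with $(Q,C,\Gamma)$ replaced by $(I,0,0)$ proves the first assertion. ∎

Applying the first assertion to an orthonormal basis, we obtain random isometries $U(t)$ with $X(t;x)=U(t)x$.

**Definition 2.2.** The system (1.1) is *pathwise admissible* on $[0,\tau]$ if there are bounded operators $\Psi^W_\tau(\omega):H\to L^2(0,\tau;\mathscr Y)$ such that $\Psi^W_\tau x=Y(\cdot;x)$ a.s. for each $x$. In that case we put
$$
\mathscr G_\tau=(\Psi^W_\tau)^*\Psi^W_\tau,\qquad\kappa_\tau=\min\operatorname{spec}\mathscr G_\tau.
$$
The system is then *pathwise exactly observable* if $\kappa_\tau>0$ a.s. It is *pathwise essentially observable* if $0\notin\operatorname{spec}_{\rm ess}\mathscr G_\tau$ a.s., that is, if $\Psi^W_\tau$ has closed range and finite dimensional kernel.

By separability, $\Psi^W_\tau$ is unique up to a null set. For bounded $C$ it always exists and equals $CU(\cdot)$. Pathwise exact observability is (1.2), and it gives the reconstruction formula $x=\mathscr G_\tau^{-1}(\Psi_\tau^W)^*Y$ from one path of $(W,Y)$.

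### 2.2. The integral test

Let $n^-(t,\alpha)$ and $n^+(t,\beta)$ be the ranks of the spectral projections of $G(t)/t$ on $(-\infty,\alpha)$ and on $(\beta,\infty)$. They take values in $\mathbb N_0\cup\{\infty\}$. By the min-max principle they are lower semicontinuous in $t$.

**Definition 2.3.** A function $n(t)$ *passes the test* if $\int_0^{t_0}t\log(1+n(t))\,dt<\infty$ for some $t_0>0$. We set
$$
\alpha_*=\sup\{\alpha\ge0:\ n^-(\cdot,\alpha)\text{ passes}\},\qquad\beta_*=\inf\{\beta>0:\ n^+(\cdot,\beta)\text{ passes}\},
$$
with $\inf\emptyset=\infty$.

These numbers depend only on $(A,C)$. Since $\dim H=\infty$, we have $\alpha_*\le\beta_*$. If $C$ is bounded, then $\beta_*\le\|C\|^2$.

## 3. Sufficiency of the integral test

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. For a Hermitian matrix $B$,
$$
\operatorname{tr}B_+=\max_{0\le P\le I}\operatorname{tr}(BP).\tag{3.1}
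$$
Hence $\operatorname{tr}B_+$ is monotone and subadditive in $B$, and it does not increase under compression.

The next lemma starts from a bound $R$ on the number of large eigenvalues. Its conclusion depends on $R$ only through a logarithmic shift.

**Lemma 3.1.** *Let $Z$ be a Hermitian matrix process on $[0,\tau]$ with $Z(0)=0$ and $dZ=D\,dt+(L'+L'')\,dW$, where $D,L',L''$ are bounded, Hermitian and progressively measurable. Assume that, for constants $\delta,v>0$ and $p,q\ge0$,*
$$
D\le-\delta+D'',\qquad\|D''\|_1\le p,\qquad\|L'\|\le v,\qquad\|L''\|_2^2\le q.
$$
*Let $b\ge0$ and $R\ge1$. Suppose that, for each $t\le\tau$, the expected number of eigenvalues of $Z(t)$ above $b$ is at most $R$. Then, with $\theta=\delta/(2v^2)$,*
$$
\mathbb E\operatorname{tr}\big(Z(t)-b-\theta^{-1}\log(1+R)\big)_+\le\tau(p+2\theta q+\delta),\qquad t\le\tau.
$$

*Proof.* Let $g$ be the convolution of $\min\{1,R^{-1}(e^{\theta(z-b)}-1)_+\}$ with a smooth probability density supported in $[0,\eta]$. Then $0\le g\le1$ and
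$$
0\le g'\le\theta w,\qquad w:=g+R^{-1}\mathbf 1_{(b,\infty)}.
$$
The function $w$ is nondecreasing and bounded by $2$. Put $f(z)=\int_{-\infty}^zg$. Then $f(0)=0$ and
$$
f(z)\ge\big(z-b-\theta^{-1}\log(1+R)-\eta\big)_+.
$$

Let $z_k$ be the eigenvalues of $Z$, and take matrix entries in an eigenbasis. By Itô's formula and the Daleckii–Krein formula [4, Section V.3], the drift of $\operatorname{tr}f(Z)$ is
$$
\operatorname{tr}(g(Z)D)+\frac12\sum_{k,l}g[z_k,z_l]\,|L'_{kl}+L''_{kl}|^2,
$$
where $g[\cdot,\cdot]$ is the divided difference. The first term is at most $-\delta\operatorname{tr}g(Z)+p$. Since $0\le g[z_k,z_l]\le\theta\max\{w(z_k),w(z_l)\}$, the second is at most
$$
\theta\sum_{k,l}\big(w(z_k)+w(z_l)\big)|L'_{kl}|^2+2\theta q\le2\theta v^2\operatorname{tr}w(Z)+2\theta q.
$$
As $2\theta v^2=\delta$, the drift is at most $p+2\theta q+\delta R^{-1}\#\{k:z_k>b\}$. The martingale part has a bounded integrand. Take expectations and let $\eta\to0$. ∎

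**Theorem 3.2.** *Assume $\beta_*<\infty$. For every noise coefficient and every $\tau>0$, the system (1.1) is pathwise admissible, $\mathbb E\|\mathscr G_\tau\|<\infty$, and*
$$
\operatorname{spec}_{\rm ess}\mathscr G_\tau\subset[\alpha_*\tau,\beta_*\tau]\qquad\text{a.s.}
$$

*Proof.* Fix $\alpha\ge0$ and $\beta>0$ such that $n^-(\cdot,\alpha)$ and $n^+(\cdot,\beta)$ pass the test. Fix also $\varepsilon>0$ and $\sigma>|\mathscr M|$. Let $N_j$ be the minimum of $1+n^-(\cdot,\alpha)+n^+(\cdot,\beta)$ on $[2^{-j-1},2^{-j}]$, attained at $h_j$. We can choose $j_0\ge0$ so that
$$
\sum_{j\ge j_0}4^{-j}\log N_j<\infty,\qquad2\sigma^2\beta2^{-j_0}\le\varepsilon/2.\tag{3.2}
$$

Let $E\subset H$ be a finite dimensional subspace. For a bounded operator $B$, let $\tilde B(t)$ be the compression of $U(t)^*BU(t)$ to $E$. The map $B\mapsto\tilde B(t)$ preserves order and the identity. It contracts the operator, trace and Hilbert–Schmidt norms.

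Let $\mathscr G^E(t)$ be the matrix on $E$ of the form $\int_0^t\|Y(s;x)\|^2ds$. We treat two cases together, taking $c=\beta$ with the upper sign and $c=\alpha$ with the lower sign. Put
$$
Z(t)=\pm\big(\mathscr G^E(t)-ct\big)-\varepsilon t,\qquad\mathcal T(a)=\sup_{t\le\tau}\mathbb E\operatorname{tr}(Z(t)-a)_+.
$$
Our aim is to bound $\mathcal T(a)$ independently of $E$.

*Step 1: a corrector at scale $h_j$.* Let $j\ge j_0$, and let $Q,\Gamma$ be as in Lemma 2.1 with $h=h_j$. Write $Q=Q'+Q''$, where $Q''=(Q-\beta h_j)_+$. Since $0\le Q\le G(h_j)\le\gamma$,
$$
0\le Q'\le\beta2^{-j},\qquad0\le Q''\le\gamma,\qquad\operatorname{rank}Q''\le N_j.
$$
Define $Z_j(t)=Z(t)\pm(\tilde Q(t)-\tilde Q(0))$. By (3.1), for every $a$,
$$
\operatorname{tr}(Z_j-a-\beta2^{-j})_+\le\operatorname{tr}(Z-a)_++\gamma N_j,\tag{3.3}
$$
and the same inequality holds with $Z$ and $Z_j$ exchanged.

By (2.3), $Z_j(0)=0$ and $dZ_j=\tilde D\,dt+(\tilde L'+\tilde L'')dW$, where
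$$
D=\pm(\Gamma-c)\pm\tfrac12[[Q,\mathscr M],\mathscr M]-\varepsilon,\qquad L'=\pm[Q',\mathscr M],\qquad L''=\pm[Q'',\mathscr M].
$$
The positive part of $\pm(\Gamma-c)$ has rank at most $N_j$ and norm at most $\alpha+2^{j+1}\gamma$. By (3.2), the contribution of $Q'$ to $D$ has norm at most $\varepsilon/2$. So the coefficients of $Z_j$ satisfy the bounds of Lemma 3.1 with
$$
\delta=\frac\varepsilon2,\qquad v=2\sigma\beta2^{-j},\qquad p=(\alpha+2^{j+1}\gamma+2\sigma^2\gamma)N_j,\qquad q=4\sigma^2\gamma^2N_j.
$$
The corresponding value of $\theta$ is $\theta_j=\varepsilon4^j/(16\sigma^2\beta^2)$. Hence there is $K\ge1$, independent of $j$ and $E$, such that
$$
\tau(p+2\theta_jq+\delta)+\gamma N_j\le B_j:=K4^jN_j.
$$

*Step 2: passing from one scale to the next.* Put
$$
R_j=2^j(B_{j+1}+\gamma N_j),\qquad\Delta_j=(2\beta+1)2^{-j}+\theta_j^{-1}\log(1+R_j).
$$
We claim that, for $a\ge0$,
$$
\mathcal T(a)\le B_{j+1}\quad\Longrightarrow\quad\mathcal T(a+\Delta_j)\le B_j.\tag{3.4}
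$$
Indeed, let $b=a+(\beta+1)2^{-j}$. The number of eigenvalues of $Z_j(t)$ above $b$ is at most $2^j$ times the left side of (3.3). Its expectation is therefore at most $R_j$. Apply Lemma 3.1, and then (3.3) with $Z$ and $Z_j$ exchanged. This gives (3.4).

By (3.2), the numbers $a_j=\sum_{i\ge j}\Delta_i$ are finite and tend to $0$. By (2.2), $\mathcal T(0)<\infty$, so $\mathcal T(0)\le B_J$ for all large $J$, depending on $E$. Descending from $J$ by (3.4), we obtain
$$
\mathcal T(a_j)\le B_j\qquad(j\ge j_0).
$$
Neither $a_j$ nor $B_j$ depends on $E$.

*Step 3: exhaustion.* Let $E_n$ be the span of the first $n$ vectors of an orthonormal basis. For each sign, $\operatorname{tr}(Z(\tau)-a_j)_+$ is nondecreasing in $n$. Its limit $\Xi_j^\pm$ satisfies $\mathbb E\,\Xi_j^\pm\le B_j$. The upper sign gives, almost surely,
$$
\int_0^\tau\|Y(t;x)\|^2dt\le\big((\beta+\varepsilon)\tau+a_j+\Xi_j^+\big)\|x\|^2\qquad\text{for all }x\in\textstyle\bigcup_nE_n.
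$$
Thus the output map extends to a bounded operator $\Psi_\tau^W$, and $\mathbb E\|\mathscr G_\tau\|<\infty$. By (2.2), this operator represents $Y(\cdot;x)$ for every $x\in H$.

Suppose that the essential spectrum of $\mathscr G_\tau$ has a point outside
$$
[(\alpha-\varepsilon)\tau-a_j,\ (\beta+\varepsilon)\tau+a_j].
$$
Then, for one of the signs, $\pm(\mathscr G_\tau-c\tau)-\varepsilon\tau-a_j$ exceeds a fixed positive number on subspaces of arbitrarily large finite dimension. By density, these subspaces can be taken inside $\bigcup_nE_n$. This forces $\Xi_j^\pm=\infty$, an event of probability zero. To conclude, let $j\to\infty$, and then let $\varepsilon\to0$, $\alpha\to\alpha_*$ and $\beta\to\beta_*$ along sequences. ∎

## 4. Necessity of the integral test

We follow many orthogonal initial states at once and assign to each of them a sequence of signs. A state is steered as we wish for as long as its signs agree with those of certain Brownian increments. Steering on the time scale $t$ uses about $t^{-2}$ signs per unit time, and $n(t)$ states can cover all sequences of length $\log_2n(t)$. The scale $t$ can therefore be used for a duration of order $t^2\log n(t)$. The test (1.3) adds up these durations.

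### 4.1. Two lemmas

**Lemma 4.1.** *Let $\gamma'=2\gamma+1$. Then $n^-(\ell,\gamma')=\infty$ for $0<\ell\le1$. In particular $\alpha_*<\infty$.*

*Proof.* Otherwise $G(\ell)\ge\gamma'\ell$ on a closed subspace $V$ of finite codimension. Put $q=\lfloor1/\ell\rfloor$, and take a unit vector $x$ with $T(i\ell)x\in V$ for $0\le i<q$. By (2.1), $\gamma\ge\gamma'q\ell\ge\gamma'/2$, which is false. ∎

We work in the interaction picture. If $\hat{\mathscr M}$ is a noise coefficient, so is $\mathscr M(t)=T(t)\hat{\mathscr M}(t)T(-t)$, with the same bound. The solution of (1.1) is then $X=T(t)\hat X$, where
$$
d\hat X=\tfrac12\hat{\mathscr M}^2\hat X\,dt+\hat{\mathscr M}\hat X\,dW.\tag{4.1}
$$
Suppose that $\hat X(t)=\sum_ia_i(t)e_i$ for a finite deterministic orthonormal family $(e_i)$. The coefficients $a_i$ are bounded, so the definition of $C_\Lambda X$ gives
$$
Y(t)=\sum_ia_i(t)(\Psi e_i)(t).\tag{4.2}
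$$

**Lemma 4.2.** *Let $\sigma>0$, let $I=[s,s+\ell]$, and let $m\ge\pi^2/(\sigma^2\ell)$ be an integer. Let $x_i,y_i$, $1\le i\le2^md$, be $\mathcal F_s$-measurable vectors that together form an orthonormal system. There is a noise coefficient $\hat{\mathscr M}$ on $I$, bounded by $\sigma$ and vanishing on the orthogonal complement of these vectors, with the following properties.*

1. *The solution of (4.1) starting from $x_i$ at time $s$ stays on the circle $\{\cos\theta\,x_i+\sin\theta\,y_i\}$.*
2. *Outside an event of probability at most $e^{-m}$, this solution equals $y_i$ at time $s+\ell$ for an $\mathcal F_{s+\ell}$-measurable set of $d$ indices $i$.*

*Proof.* Put $\eta=\pi/(2m\sigma)$ and $\rho_0=s$. Let $\rho_r$ be the first time after $\rho_{r-1}$ at which $|W-W(\rho_{r-1})|=\eta$. Assign to each $i$ a word $\epsilon^i\in\{\pm1\}^m$, using every word $d$ times. Let $\mathcal R_i$ map $x_i$ to $y_i$ and $y_i$ to $-x_i$, and vanish on $\{x_i,y_i\}^\perp$. Define
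$$
\hat{\mathscr M}(t)=\sigma\sum_i\epsilon^i_r\,\mathcal R_i\qquad\text{for }t\in I\cap(\rho_{r-1},\rho_r],\quad1\le r\le m,
$$
and $\hat{\mathscr M}=0$ after $\rho_m$.

The solution starting from $x_i$ is $\cos\theta_i\,x_i+\sin\theta_i\,y_i$, where
$$
\theta_i(t)=\sigma\sum_{r=1}^m\epsilon_r^i\big(W(t\wedge\rho_r)-W(t\wedge\rho_{r-1})\big).
$$
For $d$ indices, the word $\epsilon^i$ is the sequence of signs of the $m$ increments. If $\rho_m\le s+\ell$, these indices have $\theta_i(s+\ell)=m\sigma\eta=\pi/2$.

The variables $(\rho_r-\rho_{r-1})/\eta^2$ are independent copies of the exit time $\zeta$ of $W$ from $(-1,1)$, and $\mathbb Ee^{\zeta/2}=1/\cos1<e$. Since $\ell/\eta^2\ge4m$, Markov's inequality gives $\mathbb P(\rho_m>s+\ell)\le e^{-2m}e^m$. ∎

We call this operation a *transfer of order $m$*.

### 4.2. An extremal noise coefficient

If a random vector $\xi$ takes finitely many values, $Y(\cdot;\xi)$ is defined by substitution. The vector $\xi$ may depend on the whole path.

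**Proposition 4.3.** *Let $\sigma>0$ and $0<\varepsilon<1/2$, and let $H_0\subset H$ be finite dimensional. Assume that* (a) *$n^-(\cdot,\alpha)$ fails the test, or that* (b) *$n^+(\cdot,\beta)$ fails the test.*

*Then there are a finite dimensional subspace $H_1\perp H_0$, a noise coefficient $\hat{\mathscr M}$ bounded by $\sigma$ and vanishing on $H_1^\perp$, and a random unit vector $\xi\in H_1$ taking finitely many values, with the following property. With probability at least $1-\varepsilon$, for all $\tau\le1/\varepsilon$,*
$$
\int_0^\tau\|Y(t;\xi)\|^2dt\le(\alpha+2\gamma'\varepsilon)(\tau+2\varepsilon)\quad\text{in case (a)},
$$
$$
\int_0^\tau\|Y(t;\xi)\|^2dt\ge\frac{\beta(\tau-2\varepsilon)}{1+2\varepsilon}\quad\text{in case (b)}.
$$

*Proof.* *Step 1: choice of scales.* Let $n$ be the function that fails the test. Put
$$
\nu_j=\min\Big\{4^j,\ \sup_{[2^{-j-1},2^{-j}]}\log_2(1+n)\Big\}.
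$$
Then $\sum_j4^{-j}\nu_j=\infty$. Since $n$ takes values in $\mathbb N_0\cup\{\infty\}$, there is $t_j\in[2^{-j-1},2^{-j}]$ with $n(t_j)\ge2^{\nu_j}-1$.

Discard the indices with $\nu_j<3^j$, whose contribution to the series is finite. Among the others, keep the first. After keeping $j$, keep the next index $j'$ with $\nu_{j'}\ge2\nu_j$. The indices skipped in between contribute at most $4^{-j}\nu_j$. Hence the series still diverges on the set $\mathcal J$ of kept indices.

For $j\in\mathcal J$, define
$$
m_j=\Big\lceil\frac{\pi^2}{\sigma^2\varepsilon t_j}\Big\rceil,\qquad r_j=\Big\lfloor\frac{\nu_j}{8m_j}\Big\rfloor.
$$
Since $m_j$ is comparable to $2^j$ and $\nu_j\ge3^j$, we have $\sum_{\mathcal J}r_jt_j=\infty$. We can therefore choose a finite set $\mathcal J'\subset\mathcal J$ of large indices such that
$$
\sum_{\mathcal J'}r_jt_j\ge\frac1\varepsilon,\qquad\sum_{\mathcal J'}4^je^{-m_j}\le\varepsilon,
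$$
and such that, for each $j\in\mathcal J'$,
$$
t_j\le\varepsilon,\qquad n(t_j)\ge\dim H_0+3\cdot2^{\nu_j/2}.\tag{4.3}
$$

List the pairs $(t_j,m_j)$, $j\in\mathcal J'$, in order of decreasing $j$, repeating each one $r_j$ times. Call the result $(h_1,\mu_1),\dots,(h_p,\mu_p)$. If the $k$-th pair comes from the index $j$, the doubling property gives
$$
2\sum_{i\ge k}\mu_i\le\sum_{j'\in\mathcal J,\ j'\le j}\frac{\nu_{j'}}4\le\frac{\nu_j}2.\tag{4.4}
$$

*Step 2: choice of subspaces.* Let $I_1,\dots,I_p$ be consecutive intervals starting at $0$. The length of $I_k$ is $h_k$ in case (a) and $(1+2\varepsilon)h_k$ in case (b). Let $I_k^{\rm in}$ and $I_k^{\rm out}$ be its initial and final parts of length $\varepsilon h_k$, and let $I_k^{\rm mid}$ be the rest.

We will move states along a chain of subspaces
$$
F_1,\ F_1',\ F_2,\ F_2',\ \dots,\ F_{p-1}',\ F_p.
$$
The transfer from $F_k$ to $F_k'$ takes place on $I_k^{\rm out}$, and the one from $F_{k-1}'$ to $F_k$ on $I_k^{\rm in}$. Both have order $\mu_k$.

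Give each space $F$ of the chain the dimension $2^b$, where $b$ is the sum of the orders of the transfer into $F$, if there is one, and of all later transfers. The spaces that follow $F$ then have total dimension at most $2\dim F$. By (4.4), $\dim F_k\le2^{\nu_j/2}$.

Choose the spaces from the last to the first, orthogonal to each other and to $H_0$. By (2.1), (4.3) and Lemma 4.1, we can require the following of their unit vectors. In case (a),
$$
\int_{I_k}\|\Psi x\|^2\le\alpha h_k\quad(x\in F_k),\qquad\int_{I_k^{\rm out}\cup I_{k+1}^{\rm in}}\|\Psi x\|^2\le\gamma'\varepsilon(h_k+h_{k+1})\quad(x\in F_k').
$$
In case (b),
$$
\int_{I_k^{\rm mid}}\|\Psi x\|^2\ge\beta h_k\quad(x\in F_k).
$$
Let $H_1$ be the sum of these deterministic spaces, and fix an ordered orthonormal basis in each of them.

*Step 3: selection.* Mark all the basis vectors of $F_1$. At each transfer, the number of marked vectors equals the dimension of the next space. Apply Lemma 4.2 with the marked vectors as the $x_i$ and the basis of the next space as the $y_i$. Mark the $d$ vectors given by part 2 of that lemma; on the exceptional event, mark the first $d$. Outside the transfer intervals put $\hat{\mathscr M}=0$.

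The index $j$ accounts for at most $2r_j\le4^j$ transfers. So, with probability at least $1-\varepsilon$, no exceptional event occurs. Exactly one vector is marked at the end. On the successful event, trace it back to a basis vector $\xi$ of $F_1$; otherwise let $\xi$ be the first basis vector.

On the successful event, the solution of (4.1) starting from $\xi$ visits unit vectors $e_k\in F_k$ and $e_k'\in F_k'$. It is constant between transfers. During a transfer it lies on the circle through two consecutive vectors $e,e'$, and (4.2) with the Cauchy–Schwarz inequality gives
$$
\|Y(t)\|^2\le\|(\Psi e)(t)\|^2+\|(\Psi e')(t)\|^2.
$$

In case (a), let $I_1,\dots,I_q$ be the intervals that begin before $\tau$, and put $h_{p+1}=0$. Then
$$
\int_0^\tau\|Y\|^2dt\le\sum_{k\le q}\big(\alpha h_k+\gamma'\varepsilon(h_k+h_{k+1})\big),\qquad\sum_{k\le q+1}h_k\le\tau+2\varepsilon.
$$
In case (b), the intervals $I_k\subset[0,\tau]$ have total length at least $\tau-2\varepsilon$, and each contributes at least $\beta|I_k|/(1+2\varepsilon)$. Both estimates follow. ∎

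**Theorem 4.4.** *For every $\sigma>0$ there are a noise coefficient with $|\mathscr M|\le\sigma$ and random orthonormal sequences $(\xi_n)$, $(\xi_n')$, each term taking finitely many values, such that almost surely, for all $\tau>0$,*
$$
\limsup_n\int_0^\tau\|Y(t;\xi_n)\|^2dt\le\alpha_*\tau,\qquad\liminf_n\int_0^\tau\|Y(t;\xi_n')\|^2dt\ge\beta_*\tau.
$$
*If $\beta_*=\infty$, this system is not pathwise admissible on any interval. If $\beta_*<\infty$, then for each $\tau$, almost surely,*
$$
\min\operatorname{spec}_{\rm ess}\mathscr G_\tau=\alpha_*\tau,\qquad\max\operatorname{spec}_{\rm ess}\mathscr G_\tau=\beta_*\tau.
$$

*Proof.* Apply Proposition 4.3 repeatedly, with a summable sequence of values of $\varepsilon$. Alternate between case (a), with $\alpha$ decreasing strictly to $\alpha_*$, and case (b), with $\beta$ increasing strictly to $\beta_*$. If $\beta_*=0$, omit case (b) and take $\xi'_n=\xi_n$. At each stage, let $H_0$ be the sum of the spaces already used.

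The resulting coefficients act on mutually orthogonal subspaces. Their direct sum $\hat{\mathscr M}$ is bounded by $\sigma$, and a solution starting in one of these subspaces is unaffected by the other summands. The Borel–Cantelli lemma gives the two inequalities. The remaining assertions follow from the min-max principle and Theorem 3.2. ∎

Theorems 3.2 and 4.4 together give the characterization.

**Corollary 4.5.** *Fix $\tau>0$ and $\sigma>0$. The following assertions are equivalent.*

1. *For every noise coefficient, (1.1) is pathwise admissible and pathwise essentially observable on $[0,\tau]$.*
2. *The same holds for every noise coefficient with $|\mathscr M|\le\sigma$.*
3. *There are $0<\alpha\le\beta<\infty$ and $t_0>0$ such that*
$$
\int_0^{t_0}t\,\log\big(1+n^-(t,\alpha)+n^+(t,\beta)\big)\,dt<\infty.
$$

*Moreover, (1.1) is pathwise admissible for every noise coefficient if and only if $\beta_*<\infty$.*

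**Example 4.6.** Consider the linear part of [11, Example 5.6]. Here $A=-i\Delta$ on $(0,\pi)^2$ with Neumann conditions, and we let $C$ be the trace on a nonempty open part of the side $x_2=0$. This pair is admissible and exactly observable [20, Proposition 3.2].

Fix a normalized $\psi\in C_c^\infty(0,\pi)$, and let $\psi_t$ be its one dimensional free evolution. For $x=f(x_1)\psi(x_2)$ we have $\|(\Psi x)(t)\|\le|\psi_t(0)|\,\|x\|$, and $\psi_t(0)\to0$ as $t\to0$. So $n^-(t,\alpha)=\infty$ for every $\alpha>0$ and all small $t$, and $\alpha_*=0$. By Theorem 4.4, an arbitrarily small adapted noise destroys the lower bound in (1.2) for every $\tau$.

## 5. Exact observability for constant noise coefficients

In this section $\mathscr M$ is constant. We write $S(t)$ for the contraction semigroup generated by $A+\frac12\mathscr M^2$, so that $\mathbb EX(t;x)=S(t)x$.

### 5.1. Removing the kernel

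The following lemma is an instance of the classical zero-one law for analytic functionals of Gaussian variables.

**Lemma 5.1.** *For fixed $x\in H$ and $\tau>0$, the event $\{Y(\cdot;x)=0\text{ in }L^2(0,\tau;\mathscr Y)\}$ has probability $0$ or $1$.*

*Proof.* The Wiener chaos components of $X$ are $X_0(t)=S(t)x$ and
$$
X_n(t)=\int_0^tS(t-s)\mathscr MX_{n-1}(s)\,dW(s).
$$
Hence $\mathbb E\|X_n(t)\|^2\le(\|\mathscr M\|^2t)^n\|x\|^2/n!$. The components of $Y$ are $Y_n=C_\Lambda X_n$. Applying (2.2) with $f=\frac12\mathscr M^2X_n$ and $g=\mathscr MX_{n-1}$, we find $\sum_n4^n\mathbb E\|Y_n\|_{L^2}^2<\infty$.

Let $F=\langle Y,\phi\rangle$, with $\phi\in L^2(0,\tau;\mathscr Y)$. Let $g_1,g_2,\dots$ be the Wiener integrals of a real orthonormal basis of $L^2(0,\tau)$. For fixed $k$, expand $F$ in normalized Hermite polynomials:
$$
F=\sum_{a\in\mathbb N_0^k}c_a(g_{k+1},g_{k+2},\dots)\,H_a(g_1,\dots,g_k).
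$$
Almost surely, $\sum_a4^{|a|}|c_a|^2<\infty$. By Mehler's formula, $\sum_a4^{-|a|}|H_a|^2$ is locally bounded on $\mathbb C^k$. The series thus defines an entire function of $(g_1,\dots,g_k)$, whose real zero set is either negligible or all of $\mathbb R^k$.

It follows that $\{F=0\}$ is independent of $g_1,\dots,g_k$ for every $k$, so it has probability $0$ or $1$. Now let $\phi$ run through a countable dense set. ∎

**Theorem 5.2.** *Assume $0<\alpha_*\le\beta_*<\infty$, and let $\mathscr M$ be a constant noise coefficient. The following assertions are equivalent.*

1. *The system (1.1) is pathwise exactly observable on $[0,\tau]$ for every $\tau>0$.*
2. *No nonzero finite dimensional subspace of $\ker C\subset D(A)$ is invariant under both $A$ and $\mathscr M$.*

*In particular, they hold for every constant $\mathscr M$ if no eigenvector of $A$ lies in $\ker C$.*

*Proof.* A solution starting in a subspace as in assertion 2 stays there and has zero output. So 1 implies 2. For the converse we adapt the compactness–uniqueness argument of [3].

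By Theorem 3.2, $\mathcal K_t=\ker\Psi_t^W$ is almost surely finite dimensional for each $t>0$. Put $W_a=W(a+\cdot)-W(a)$. For $a<b$ we have, almost surely,
$$
(\Psi_b^Wx)(a+\cdot)=\Psi^{W_a}_{b-a}U(a)x\qquad\text{for all }x\in H.\tag{5.1}
$$
For fixed $x$, this follows from uniqueness and (2.2), by approximating $U(a)x$ with simple $\mathcal F_a$-measurable vectors. It extends to all $x$ because both sides are bounded operators.

*Step 1: deterministic invisible states.* Let $\mathcal N_t$ be the space of those $x$ for which $\Psi^W_tx=0$ a.s. By separability, $\mathcal N_t\subset\mathcal K_t$ a.s. So $\mathcal N_t$ is finite dimensional, and it decreases with $t$. If some $\mathcal N_t$ is nonzero, there are $0<a<b\le t$ with $\mathcal N_a=\mathcal N_b=:\mathcal N\ne\{0\}$.

Let $x\in\mathcal N$ and $0<s\le b-a$. By (5.1) and the independence of $W_s$ from $\mathcal F_s$, we have $X(s;x)\in\mathcal N$ a.s. Taking expectations gives $S(s)\mathcal N\subset\mathcal N$. As $\mathcal N$ is finite dimensional, it lies in $D(A)$ and is invariant under $A+\frac12\mathscr M^2$. Moreover,
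$$
\frac1s\mathbb E[W(s)X(s;x)]=\frac1s\int_0^sS(s-r)\mathscr MS(r)x\,dr\longrightarrow\mathscr Mx\qquad(s\to0).
$$
So $\mathcal N$ is invariant under $\mathscr M$, and hence under $A$. Finally, $Y=CX$ is continuous and vanishes, which gives $Cx=0$. This contradicts assertion 2.

Thus $\mathcal N_t=\{0\}$ for every $t$. By Lemma 5.1,
$$
\mathbb P(\Psi^W_tx=0)=0\qquad\text{for all }x\ne0,\ t>0.\tag{5.2}
$$

*Step 2: random invisible states.* Suppose that $\mathcal K_\tau\ne\{0\}$ with positive probability. Along the rationals, $\dim\mathcal K_t$ is almost surely finite and nonincreasing. So there are rationals $0<a<b<\tau$ such that $\mathcal K_a=\mathcal K_b\ne\{0\}$ with positive probability.

The projection onto $\mathcal K_a$ is the strong limit of $e^{-n\mathscr G_a}$, so it is $\mathcal F_a$-measurable. Let $\xi$ be the first nonzero projection of a vector of a fixed orthonormal basis, with $\xi=0$ if there is none. On the event above, $U(a)\xi\ne0$, while (5.1) gives $\Psi_{b-a}^{W_a}U(a)\xi=0$. Since $U(a)\xi$ is independent of $W_a$, this contradicts (5.2).

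Almost surely, $0$ is neither an eigenvalue of $\mathscr G_\tau$ nor a point of its essential spectrum. Hence $\kappa_\tau>0$. ∎

**Example 5.3.** Let $A=i\partial_x^2$ on $L^2(0,\pi)$ with Neumann conditions, and take the unbounded observation $Cf=f(0)$. On the span of the modes $\cos kx$ with $k\ge2\pi/t$, Ingham's inequality [22, Chapter 8] gives $\alpha t\le G(t)\le\beta t$, with absolute constants $\alpha,\beta>0$. So $n^\pm(t)=O(1/t)$. For every real $V\in L^\infty$, the equation $dX=i\partial_x^2X\,dt-iVX\circ dW$ with output $X(t,0)$ therefore satisfies (1.2) in any time.

### 5.2. A resolvent condition and stabilization

**Corollary 5.4.** *Let $C$ be bounded, with no eigenvector of $A$ in $\ker C$. Let $A$ have compact resolvent, with $O(\lambda^d)$ eigenvalues of modulus at most $\lambda$, for some $d$. Assume that*
$$
\|x\|^2\le m(|\lambda|)^2\|(A-i\lambda)x\|^2+K\|Cx\|^2\qquad(x\in D(A),\ \lambda\in\mathbb R,\ |\lambda|\ge\lambda_0),\tag{5.3}
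$$
*where $\lambda_0\ge1$ and $m$ is positive and nonincreasing, with*
$$
\int_{\lambda_0}^\infty m(\lambda)^2\,\frac{d\lambda}\lambda<\infty.\tag{5.4}
$$
*Then (1.1) is pathwise exactly observable in any time, for every constant noise coefficient.*

*Proof.* We use the Fourier argument of [6], [18]. Increasing $m$, we may assume $m(\lambda)\ge1/\lambda$. For $t>0$ put
$$
\Lambda=\Lambda(t)=2\inf\{\lambda\ge\lambda_0:\ m(\lambda)\le t/(2\pi)\}.
$$
Let $H_\Lambda$ be the closed span of the eigenvectors whose eigenvalues have modulus at least $2\Lambda$. On $H_\Lambda\cap D(A)$, inequality (5.3) holds for all real $\lambda$, with $m(|\lambda|)$ replaced by $m(\Lambda)$. For $|\lambda|<\Lambda$, this follows from $\|(A-i\lambda)x\|\ge\Lambda\|x\|$.

Let $x\in H_\Lambda\cap D(A)$ be a unit vector. Apply this inequality to the Fourier transform of $\mathbf 1_{[0,t]}(s)\sin(\pi s/t)T(s)x$. Plancherel's theorem gives
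$$
\frac t2\le\frac{\pi^2m(\Lambda)^2}{2t}+K\langle G(t)x,x\rangle\le\frac t8+K\langle G(t)x,x\rangle.
$$
Hence $n^-(t,3/(8K))=O(\Lambda(t)^d)$. By Fubini's theorem,
$$
\int_0^1t\log\frac{\Lambda(t)}{2\lambda_0}\,dt=\int_{\lambda_0}^\infty\int_0^1t\,\mathbf 1_{\{t<2\pi m(\lambda)\}}\,dt\,\frac{d\lambda}\lambda\le2\pi^2\int_{\lambda_0}^\infty m(\lambda)^2\frac{d\lambda}\lambda.
$$
So $\alpha_*>0$, and Theorem 5.2 applies. ∎

For bounded $C$, consider the closed loop equation
$$
dZ=(A-C^*C)Z\,dt+\mathscr MZ\circ dW,\qquad Z(0)=x.\tag{5.5}
$$
Itô's formula gives $\|x\|^2-\|Z(t)\|^2=2\int_0^t\|CZ\|^2ds$. Hence $Z(t)=U_d(t)x$ for random contractions $U_d(t)$. Haraux's argument [9] then works path by path.

**Proposition 5.5.** *Let $C$ be bounded and $\tau>0$. If $\kappa_\tau>0$ a.s., there are a constant $\mu>0$ and a finite random variable $K$ such that $\|U_d(t)\|\le Ke^{-\mu t}$ for all $t\ge0$, a.s. If $\kappa_\tau=0$ a.s., then $\|U_d(\tau)\|=1$ a.s.*

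*Proof.* For $e=X-Z$, Itô's formula gives $\|e(t)\|^2=2\int_0^t\operatorname{Re}\langle CZ,Ce\rangle ds$. Take norms in $L^2(0,\tau;\mathscr Y)$. Since $\|e(\tau)\|^2\ge0$, we have $\|CZ\|\le\|CX\|$. Also $\sup_{t\le\tau}\|e(t)\|\le2\sqrt\tau\,\|C\|\,\|CZ\|$, so $\|CX\|\le(1+2\tau\|C\|^2)\|CZ\|$. Therefore
$$
\frac{2\kappa_\tau}{(1+2\tau\|C\|^2)^2}\le1-\|U_d(\tau)\|^2\le2\kappa_\tau.
$$
This proves the second assertion. For the first, $U_d(n\tau)$ is a product of $n$ independent copies of $U_d(\tau)$. Apply the law of large numbers to the logarithms of their norms. ∎

### 5.3. Loss of observability

For a real function $u\in C[0,\tau]$, put $\mathcal E(u)=\exp\big(\int_0^\tau u\,dW-\frac12\int_0^\tau u^2dt\big)$. Recall that
$$
\mathbb E[\mathcal E(u)\mathcal E(\tilde u)]=e^{\langle u,\tilde u\rangle_{L^2}}.\tag{5.6}
$$

**Lemma 5.6.** *Let $C$ be bounded. Let $u,v\in C[0,\tau]$ be real, with $|v|\le\|\mathscr M\|$. Let $w\in C^1([0,\tau];H)\cap C([0,\tau];D(A))$ satisfy $\|w(0)\|\ge1$ and*
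$$
\|\dot w-Aw-u\mathscr Mw\|+\|\mathscr Mw-ivw\|+\|Cw\|\le\eta\qquad\text{on }[0,\tau].
$$
*Then $\mathbb E[\mathcal E(u)\kappa_\tau]\le K\eta^2$, where $K$ depends only on $\tau$, $\|\mathscr M\|$ and $\|C\|$.*

*Proof.* Under $\mathbb P'=\mathcal E(u)\mathbb P$, the process $W'=W-\int_0^\cdot u$ is a Brownian motion. The solution $X=X(\cdot;w(0))$ satisfies
$$
dX=(A+u\mathscr M+\tfrac12\mathscr M^2)X\,dt+\mathscr MX\,dW'.
$$
Put $\tilde w=\exp(i\int_0^\cdot v\,dW')\,w$, and note that $\mathscr M^2+v^2=(\mathscr M+iv)(\mathscr M-iv)$. The difference $e=X-\tilde w$ starts at $0$. It satisfies the same equation as $X$, with additional terms $f\,dt+g\,dW'$, where $\|f\|\le(1+\|\mathscr M\|)\eta$ and $\|g\|\le\eta$.

Since $A+u\mathscr M$ is skew-adjoint,
$$
\mathbb E'\|e(t)\|^2=\mathbb E'\int_0^t\big(2\operatorname{Re}\langle f,e\rangle+2\operatorname{Re}\langle\mathscr Me,g\rangle+\|g\|^2\big)ds.
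$$
Gronwall's inequality gives $\mathbb E'\|e(t)\|^2\le K\eta^2$, with $K$ independent of $u$. Finally,
$$
\kappa_\tau\le\int_0^\tau\|CX\|^2dt\le2\tau\eta^2+2\|C\|^2\int_0^\tau\|e\|^2dt.\qquad∎
$$

Condition (5.4) holds for $m(\lambda)=(\log\lambda)^{-s}$ when $s>1/2$. The next example shows that the exponent $1/2$ cannot be lowered, even for constant coefficients. It is modeled on the dark states of three-level systems in quantum optics.

**Example 5.7.** Let $0<s<s'<1/2$ and $\sigma>0$. For $k\ge2$ put $\ell_k=(\log k)^s$ and $R_k=(\log k)^{s'}$. On an orthonormal basis $(e_k^1,e_k^2,e_k^3)_{k\ge2}$, define
$$
Ae_k^1=i(ke_k^1+\ell_ke_k^2),\qquad Ae_k^2=i(\ell_ke_k^1+ke_k^2),\qquad Ae_k^3=2ike_k^3,
$$
$$
\mathscr Me_k^1=0,\qquad\mathscr Me_k^2=\sigma e_k^3,\qquad\mathscr Me_k^3=-\sigma e_k^2.
$$
Let $C$ be the orthogonal projection onto the closed span of the $e_k^2$ and $e_k^3$.

For $x=\sum_jx_je_k^j$ in the $k$-th block, the first two components of $(A-i\lambda)x$ give
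$$
|x_1|\le|x_2|+\frac{\|(A-i\lambda)x\|}{\max\{\ell_k,|k-\lambda|\}}.
$$
So (5.3) holds with $m(\lambda)=K(\log\lambda)^{-s}$. All the hypotheses of Corollary 5.4 except (5.4) are satisfied.

Let $\tau\in2\pi\mathbb N$ and $u_k(t)=2R_k\cos kt$. Put
$$
w_k(t)=e^{ikt}\Big(e_k^1-\frac{\ell_k}{2k}e^{2ikt}e_k^2+\frac{i\ell_k}{\sigma R_k}e^{ikt}e_k^3\Big).
$$
The $e_k^2$ component of $\dot w_k-Aw_k-u_k\mathscr Mw_k$ vanishes, and the other two are $O(\ell_kR_k/k)$. Also $\mathscr Mw_k$ and $Cw_k$ tend to $0$ uniformly. Lemma 5.6 with $v=0$ gives $\mathbb E[\mathcal E(u_k)\kappa_\tau]\to0$.

The $u_k$ are orthogonal in $L^2(0,\tau)$, and $\|u_k\|^2=o(\log k)$. By (5.6), the averages $N^{-1}\sum_{N<k\le2N}\mathcal E(u_k)$ converge to $1$ in $L^2(\Omega)$. Since $\kappa_\tau$ is bounded, $\mathbb E\kappa_\tau=0$. By monotonicity, $\kappa_\tau=0$ a.s. for every $\tau$.

## 6. Application to stochastic Schrödinger equations

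Let $\mathscr O$ be a smooth compact connected Riemannian manifold without boundary, and let $H=L^2(\mathscr O)$. For a real $V\in L^\infty(\mathscr O)$ and $c\in C(\mathscr O)$, consider
$$
dX=i\Delta X\,dt-iVX\circ dW,\qquad Y=cX.\tag{6.1}
$$
The *geometric control condition* means that every geodesic meets $\{c\ne0\}$.

**Theorem 6.1.** *Assume that the geometric control condition holds, or that $\mathscr O$ is a surface of negative curvature and $c\not\equiv0$. Then (6.1) is pathwise exactly observable in any time, for every real $V\in L^\infty(\mathscr O)$.*

*Proof.* In both cases, for large $\lambda>0$ and $x\in H^2(\mathscr O)$,
$$
\|x\|\le K\,\frac{\log\lambda}{\sqrt\lambda}\,\|(\Delta+\lambda)x\|+K\|cx\|.
$$
On negatively curved surfaces this is [7, Theorem 2], with $h=\lambda^{-1/2}$ and a nonzero smooth multiplier supported in $\{c\ne0\}$.

Under geometric control it is classical, even without the logarithm. Indeed, a sequence violating it would have a semiclassical probability measure on the unit cotangent bundle that is invariant under the geodesic flow and vanishes over $\{c\ne0\}$; see [23, Chapter 5]. Geometric control excludes such a measure.

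For negative $\lambda$ we have $\|x\|\le|\lambda|^{-1}\|(\Delta+\lambda)x\|$. So (5.3) and (5.4) hold. Weyl's law and unique continuation for eigenfunctions give the remaining hypotheses of Corollary 5.4. ∎

Now let $\mathscr O=\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with $d\ge2$. Let $\theta\mapsto x_0+\theta p$, $p\in\mathbb Z^d\setminus\{0\}$, be a closed geodesic. We call a real $V\in C^2(\mathbb T^d)$ *nondegenerate* along this geodesic if the functions of $\theta$
$$
1,\qquad\partial_iV(x_0+\theta p)\quad(1\le i\le d),\qquad\partial_i\partial_jV(x_0+\theta p)\quad(1\le i\le j\le d)\tag{6.2}
$$
are linearly independent. The property is unchanged when $V$ is multiplied by a nonzero constant.

**Theorem 6.2.** *Let $c\in C(\mathbb T^d)$ violate the geometric control condition. Then $c$ vanishes on a closed geodesic. The potentials that are nondegenerate along it form an open dense subset of $C^2(\mathbb T^d;\mathbb R)$. For each of them, almost surely,*
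$$
\kappa_\tau=0\quad\text{and}\quad\|U_d(\tau)\|=1\qquad\text{for all }\tau>0.
$$
*Consequently, (6.1) on $\mathbb T^d$ is pathwise exactly observable for every smooth real $V$ if and only if the geometric control condition holds.*

*Proof.* *Step 1: geometry and genericity.* The function $c$ vanishes on the closure of some geodesic. This closure is a translate of a subtorus of positive dimension, so it contains a closed geodesic. After a translation, that geodesic is $\theta\mapsto\theta p$.

Nondegeneracy means that the Gram determinant of (6.2) is nonzero, which is an open condition. Choose finitely many $q_k\in\mathbb Z^d$ such that the numbers $q_k\cdot p$ are positive and distinct, and no nonzero quadratic form vanishes at all the $q_k$. They can be chosen inductively, because a nonzero quadratic form cannot vanish on all lattice points of a half-space. Such vectors also span $\mathbb R^d$.

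Comparing Fourier coefficients in $\theta$ shows that $V_0=\sum_k\cos(q_k\cdot x)$ is nondegenerate. For any $V$, the Gram determinant for $V+sV_0$ is then a polynomial in $s$ with nonzero leading coefficient. This proves density.

*Step 2: an effective potential well.* Let $V$ be nondegenerate. By linear independence, there is a real continuous $2\pi$-periodic function $g$ of mean zero such that
$$
\Phi(y)=\frac1{2\pi}\int_0^{2\pi}g(\theta)V(y+\theta p)\,d\theta
$$
satisfies $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)=I$. We claim that there are $\psi_R\in H^2(\mathbb T^d)$ with $\|\psi_R\|=1$, and real numbers $E_R$, such that as $R\to\infty$,
$$
\|(-\Delta+R\Phi-E_R)\psi_R\|\to0,\qquad|\psi_R|^2dy\rightharpoonup\delta_0.\tag{6.3}
$$

Put $\Phi_0=\Phi-\Phi(0)$. Choose $r<\pi$ such that $|y|^2/4\le\Phi_0(y)\le|y|^2$ for $|y|\le r$. Let $\varphi$ be the normalized real Dirichlet ground state of $-\Delta+R\Phi_0$ on this ball. A test function of width $R^{-1/4}$ shows that its eigenvalue $e_R$ is $O(R^{1/2})$. Hence $\int|y|^2\varphi^2=O(R^{-1/2})$.

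For any fixed real smooth $\chi$ vanishing near $0$, integration by parts gives
$$
\int|\nabla(\chi\varphi)|^2+\int(R\Phi_0-e_R)\chi^2\varphi^2=\int|\nabla\chi|^2\varphi^2\longrightarrow0.
$$
The second integral is nonnegative for large $R$. Thus $\varphi\to0$ in $H^1(\{r/2<|y|<r\})$. Multiply $\varphi$ by a cutoff supported in the open ball and equal to $1$ for $|y|\le r/2$, and normalize. This gives (6.3), with $E_R=e_R+R\Phi(0)$.

*Step 3: a moving approximate solution.* Fix $\tau>0$. For $n\in\mathbb N$, define
$$
u_n(t)=Rg(2nt),\qquad\Theta(\theta,y)=\int_0^\theta\big(g(s)V(y+sp)-\Phi(y)\big)ds.
$$
The function $\Theta$ is periodic in $\theta$, so it is bounded in $C^2(\mathbb T^d)$. Put
$$
z(t,y)=\exp\Big(-iE_Rt-\frac{iR}{2n}\Theta(2nt,y)\Big)\psi_R(y),\qquad w(t,x)=e^{i(np\cdot x-n^2|p|^2t)}z(t,x-2ntp).
$$
Then
$$
\partial_tz-i\Delta z+iu_n(t)V(y+2ntp)z=i(-\Delta+R\Phi-E_R)z.
$$
By Galilean invariance, uniformly in $t$,
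$$
\|\dot w-i\Delta w+iu_nVw\|\le\|(-\Delta+R\Phi-E_R)\psi_R\|+O_R(1/n).
$$

Take $v(t)=-V(2ntp)$. Since $\mathscr M=-iV$,
$$
\|\mathscr Mw-ivw\|+\|cw\|\le\sup_\theta\Big(\big\|\big(V(\cdot+\theta p)-V(\theta p)\big)\psi_R\big\|+\|c(\cdot+\theta p)\psi_R\|\Big).
$$
The right side tends to $0$ as $R\to\infty$, by (6.3), uniform continuity and $c(\theta p)=0$. Lemma 5.6 now gives
$$
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \mathbb E[\mathcal E(u_n)\kappa_\tau]=0.\tag{6.4}
$$

*Step 4: removing the change of measure.* Fix $R$. Since $g$ has mean zero, $u_n\to0$ weakly in $L^2(0,\tau)$. By (5.6), $\mathcal E(u_n)$ is bounded in $L^2(\Omega)$, and $\mathbb E[\mathcal E(u_n)\mathcal E(u)]\to1$ for every $u$. The exponentials $\mathcal E(u)$ are total in $L^2(\mathcal F_\tau)$, so $\mathcal E(u_n)\to1$ weakly.

The variable $\kappa_\tau$ is bounded and $\mathcal F_\tau$-measurable. The inner limit in (6.4) therefore equals $\mathbb E\kappa_\tau$ for every $R$. Hence $\kappa_\tau=0$ a.s., and $\|U_d(\tau)\|=1$ a.s. by Proposition 5.5. Both quantities are monotone in $\tau$, so one null set serves for all $\tau$. The final equivalence follows from Theorem 6.1. ∎

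**Remark 6.3.** On the torus, the deterministic equation is observable for every $c\not\equiv0$ [2]. By [11, Theorem 5.5], the system (6.1) is then exactly observable in mean square whenever $\|V\|_\infty$ is small. For such $c$ without geometric control, and for small nondegenerate $V$, we therefore have
$$
\inf_{\|x\|=1}\mathbb E\int_0^\tau\|Y(t;x)\|^2dt>0,\qquad\mathbb E\inf_{\|x\|=1}\int_0^\tau\|Y(t;x)\|^2dt=0.
$$
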